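\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\td}{td}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}
\title{Localization without calibration: Connectivity thresholds for generic networks, under rational ranging laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
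Robust network localization treats a badly calibrated node as a source of outliers. This leaves nothing to rely on when every node is badly calibrated. We show that a well connected network can nevertheless be localized. The nodes lie in $\reals^p$, $p\ge2$, and each has $q$ unknown calibration parameters. A link reports a known symmetric rational function of the two positions, the two parameter vectors and the distance, which is not even in the distance. For generic positions and parameters, and exact measurements, we prove that every $4(p+q)^2$-connected network determines its positions up to a M\"obius transformation, and hence uniquely when $p+2$ nodes are anchors. Over all such laws, the quadratic order cannot be improved. For unknown multiplicative gains we find the exact connectivity threshold, $p^2+3p+4$, which is 14 in the plane and 22 in space. Finally, a solution that reproduces a $(5(p+q)^2+1+f)$-connected set of measurements is correct on its honest nodes, up to a M\"obius transformation, despite $f$ malicious nodes or links and any number of continuously distributed outliers. These are uniqueness results; we do not give an efficient algorithm.
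\end{abstract}

\begin{keyword}
Network localization \sep self-calibration \sep robust estimation \sep global rigidity \sep M\"obius transformations \sep sensor networks
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Inexpensive ranging devices differ in gain, delay and antenna pattern, and these differences affect every measurement that a device takes. One remedy is to reduce the weight of such measurements. The STRONG algorithms of Soares and Gomes~\cite{SoaresGomes} do so with the Huber loss, and are tested on a network where one node is hit by heavy-tailed noise and another reports one fifth of the true ranges. That approach relies on the other nodes being calibrated. If none is, no measurement can be taken at face value, and the calibration must be estimated along with the positions. A question then comes before the choice of estimator: which networks still determine their positions? We show that a bounded vertex connectivity is enough. The bound depends on the number of unknowns at a node, and not on the size of the network or on the particular rational calibration model.

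\subsection{Related work}
\label{sec:related}

Joint calibration and localization is established practice. Whitehouse and Culler~\cite{Whitehouse} fit device parameters over a whole network, Vaghefi \textit{et al.}~\cite{Vaghefi} estimate unknown transmit powers along with positions, and Schwarzbach~\cite{Schwarzbach} gives a recent tutorial on self-calibrating infrastructure.

For calibrated nodes, unique localizability is global rigidity~\cite{Aspnes}, which is characterized for generic positions by stress matrices~\cite{Connelly,GHT}. In the plane, 6-connected graphs are rigid by Lov\'asz and Yemini~\cite{LY}, and globally rigid by Jackson and Jord\'an~\cite{JJ}. Vill\'anyi~\cite{Villanyi} settled the conjecture of Lov\'asz and Yemini by showing that $p(p+1)$-connected graphs are rigid, and even globally rigid, in $\reals^p$. This constant is optimal. Beyond distances, Garamv\"olgyi \textit{et al.}~\cite{GJJV} proved that a generic matrix of rank $r$ is determined by its entries on an $O(r^3)$-connected bipartite graph. Cruickshank \textit{et al.}~\cite{CMNT} developed a rigidity theory for general algebraic measurements. We know of no earlier connectivity bound for global uniqueness that holds across calibration models.

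Rescaling edge lengths by one factor per vertex is called discrete conformal equivalence in geometry. Its invariance under M\"obius transformations, and rigidity theorems for triangulated surfaces, can be found in Luo~\cite{Luo} and Bobenko \textit{et al.}~\cite{BPS}. The additional freedom of bipartite networks that we meet below is related to the flex found by Bolker and Roth~\cite{BolkerRoth}.

Our proofs owe most to~\cite{Villanyi}, from which we take the count along a random order of the nodes (see also~\cite{LNPR}) and a counting lemma. That proof uses rigidity-preserving operations on graphs and the theory of Euclidean global rigidity, which are not available for a general calibration model. We instead count the transcendence degree of a pair of competing solutions. Transcendence degrees have been used in global rigidity before, for example in~\cite{JJS}.

\subsection{Contributions}
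\label{sec:contributions}

All results concern generic networks and the ranging laws of Section~\ref{sec:model}.
\begin{enumerate}
\item We give \textbf{one connectivity condition for all laws}. With exact data, a $4(p+q)^2$-connected network determines its positions up to a M\"obius transformation (Section~\ref{sec:general}). For some laws more than $(p+q)^2/3$ is needed (Section~\ref{sec:lower-general}).
\item We find the \textbf{exact threshold for unknown gains}. It is 14 in the plane and 22 in space, against 6 and 12 for calibrated nodes (Sections~\ref{sec:gains} and~\ref{sec:lower-gains}).
\item We give a \textbf{certificate of correctness under outliers}. It holds for any fraction of continuously distributed outliers, and each malicious node or link costs one more unit of connectivity (Section~\ref{sec:outliers}).
\end{enumerate}

\section{Measurement model}
\label{sec:model}

The network is a simple graph $\cG=(\cV,\cE)$ with $n$ nodes. It is \emph{$k$-connected} if $n>k$ and it stays connected when fewer than $k$ nodes are deleted. Node $i$ has a state $\theta_i=(x_i,c_i)$, with position $x_i\in\reals^p$, $p\ge2$, and calibration $c_i\in\reals^q$. The list $\Theta=(\theta_i)_{i\in\cV}$ is a \emph{configuration}. An \emph{anchor} is a node of $\cG$ whose position is known. Its calibration is unknown like the others.

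An edge $i\sim j$ reports
\[
 d_{ij}=F(\theta_i,\theta_j,\ell_{ij}),\qquad \ell_{ij}=\|x_i-x_j\|,
\]
where $F$ is a known quotient of real polynomials, symmetric in the two states, whose denominator does not vanish for all states. As $\ell_{ij}^2$ is a polynomial, there are unique symmetric rational functions $A$ and $B$ with
\begin{equation}
 \label{eq:law}
 d_{ij}=A(\theta_i,\theta_j)+B(\theta_i,\theta_j)\,\ell_{ij}.
\end{equation}
We call $F$ a \emph{ranging law} if $B\not\equiv0$, that is, if $F$ is not even in the distance. The basic example is the \emph{gain law}
\begin{equation}
 \label{eq:gain}
 d_{ij}=g_ig_j\|x_i-x_j\|,
\end{equation}
under which the badly calibrated node of~\cite{SoaresGomes} has $g_i=0.2$. Other examples are gains with offsets, $g_ig_j\ell_{ij}+b_i+b_j$; polynomial distortions, $\ell_{ij}+\sum_m(c_{i,m}+c_{j,m})\ell_{ij}^m$; and gains that are polynomials, with unknown coefficients, in the direction $(x_j-x_i)/\ell_{ij}$.

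A configuration is \emph{admissible} if on each edge the two positions differ and the denominator of $F$ is nonzero. Let $K_0\subset\CC$ be the algebraic closure of the field generated by the coefficients of $F$. We write $\td(u/K)$ for the transcendence degree of a tuple $u$ over a field $K$, and omit $K$ when it is $K_0$. A configuration is \emph{generic} if $\td(\Theta)=(p+q)n$.

\begin{assumption}
\label{as:generic}
$F$ is a ranging law and the true configuration $\Theta$ is generic.
\end{assumption}

Genericity holds with probability one when $\Theta$ has a density. Competing solutions are not assumed to be generic. The following standard fact will let us perturb them.

\begin{proposition}[Generic fibers]
\label{prop:fiber}
Let $\mu$ map an admissible configuration to its measurements, possibly together with some of its coordinates, and let $\rho$ be the largest rank of the differential $\mathrm{d}\mu$. Every value of $\mu$ has transcendence degree at most $\rho$, with equality at generic configurations. The fiber through a generic configuration consists of points of rank $\rho$, is a manifold with tangent spaces $\ker\mathrm{d}\mu$, and has a dense subset of generic configurations.
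\end{proposition}

\begin{proof}
The dimension of a semialgebraic set defined over a countable subfield of $\reals$ is the largest transcendence degree of its points over that field. A Nash map of rank at most $t$ on such a set has an image of dimension at most $t$; see~\cite{BCR} for this theory. Thus all values have $\td\le\rho$.

The minors of $\mathrm{d}\mu$ are meromorphic on the connected set where adjacent positions differ. So the set $Z$ of points of rank below $\rho$ is nowhere dense, and contains no generic configuration. Let $\Theta$ be generic and $y=\mu(\Theta)$. Near $\Theta$ the fiber has dimension $(p+q)n-\rho$, which forces $\td(y)=\rho$. Since $\dim\mu(Z)<\rho$, the whole fiber avoids $Z$, and the constant rank theorem applies. Each nonempty open part of the fiber contains a point of transcendence degree $(p+q)n-\rho$ over $K_0(y)$. That point is generic, because $y$ is algebraic over it.
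\end{proof}

\section{Light-cone representation}
\label{sec:cone}

Give $\CC^{p+2}$ the bilinear form
\[
 \ip{(\alpha,x,\beta)}{(\alpha',x',\beta')}=\alpha\beta'+\alpha'\beta-2x^\top x',
\]
and lift $x\in\CC^p$ to $\hat x=(1,x,x^\top x)$. Then $\ip{\hat x}{\hat y}$ is the squared distance $s(x,y)=(x-y)^\top(x-y)$, and $\hat x$ lies on the \emph{light cone} $\{X:\ip XX=0\}$.

A \emph{similarity} is a map $\lambda O$, where $\lambda\ne0$ and $O$ is linear and preserves the form. Any invertible linear map that preserves the cone is a similarity, as the quadratic form is irreducible. Real similarities act on the lines of the cone as the M\"obius transformations of $\reals^p\cup\{\infty\}$. We write $X\propto Y$ for proportional nonzero vectors. We will often use the following fact:
\begin{equation}
 \label{eq:scalar}
 \text{\parbox{0.8\textwidth}{a similarity that has $p+2$ jointly generic points of the cone as eigenvectors is a scalar.}}
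\end{equation}
Indeed, these vectors form a basis and have nonzero pairwise products. So all products of two of the eigenvalues are equal, and the eigenvalues coincide.

Under the gain law, $d_{ij}^2=\ip{X_i}{X_j}$ with $X_i=g_i^2\hat x_i$. A M\"obius transformation of the positions can therefore be absorbed by the gains. The next proposition is the reason why no ranging law has a larger ambiguity: the law~\eqref{eq:law} branches where $s=0$, and no calibration can hide this.

\begin{proposition}[Branch locus]
\label{prop:branch}
Let $\Phi$ and $\Psi$ be irreducible complex varieties, with dominant rational maps $x,x'\colon\Phi\to\CC^p$ and $y,y'\colon\Psi\to\CC^p$.
\begin{enumerate}
\item $s(x,y)$ is not a square in the function field of $\Phi\times\Psi$.
\item If $s(x,y)s(x',y')$ is a square there, then $\hat x'\propto L\hat x$ and $\hat y'\propto L\hat y$ for one constant similarity $L$.
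\end{enumerate}
\end{proposition}

\begin{proof}
Shrink $\Phi$ and $\Psi$ so that they are smooth and the four maps are submersions. The polynomial $s$ is square-free because $p\ge2$, so $s(x,y)$ and $s(x',y')$ have reduced zero divisors. The first divisor is nonempty, since the images of $x$ and $y$ meet. This proves the first claim.

If the product is a square, the two divisors coincide, and $s(x',y')/s(x,y)$ is regular and nowhere zero. By Rosenlicht's theorem~\cite{Rosenlicht}, such a function on a product of irreducible varieties equals $\alpha\beta$, where $\alpha$ is a function on $\Phi$ and $\beta$ a function on $\Psi$. Hence $\ip{\hat x'}{\hat y'}=\alpha\beta\ip{\hat x}{\hat y}$. Evaluate this at $p+2$ points of $\Psi$ where both the $\hat y$ and the $\hat y'$ form bases. We get $\hat x'=\alpha L\hat x$ with $L$ constant and invertible. As $x$ is dominant, $L$ preserves the cone and is a similarity. Finally, $\ip{L\hat x}{\hat y'}=\beta\ip{\hat x}{\hat y}$ for all $x$ gives $\hat y'\propto L\hat y$.
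\end{proof}

\begin{proposition}[Generic competitors suffice]
\label{prop:real}
Let $\cG$ be $(p+2)$-connected and $\Theta$ generic. Suppose that for each generic $\Theta'$ with the same measurements there is a similarity $L$ with $\hat x_i'\propto L\hat x_i$ for all $i$. Then for each admissible $\Theta'$ with the same measurements there is a real M\"obius transformation $M$ with $x_i'=M(x_i)$ for all $i$.
\end{proposition}

\begin{proof}
Put $s_{ij}=s(x_i,x_j)$ and $t_{ij}=s(x_i',x_j')/s_{ij}$. For distinct nodes,
\begin{equation}
 \label{eq:cross}
 t_{ij}t_{uw}=t_{iu}t_{jw}
\end{equation}
holds for generic $\Theta'$, and so for all $\Theta'$ by Proposition~\ref{prop:fiber}. On edges $t_{ij}>0$. For nonadjacent $i,j$, apply~\eqref{eq:cross} with $u\sim i$ and $w\sim j$ to see that $t_{ij}>0$ as well. By~\eqref{eq:cross}, $t_i=(t_{ij}t_{iu}/t_{ju})^{1/2}$ does not depend on $j,u$, and $t_{ij}=t_it_j$. So the vectors $\hat x_i'/t_i$ have the same Gram matrix as the vectors $\hat x_i$, which span $\reals^{p+2}$. A real linear map preserving the form takes one family to the other.
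\end{proof}

\section{Localizability analysis}
\label{sec:analysis}

We now state the main results. The proofs of the three theorems are in~\ref{sec:proofs}, except for the optimality claim of Theorem~\ref{th:gain}, which is proved in Section~\ref{sec:lower-gains}.

\subsection{Arbitrary ranging laws}
\label{sec:general}

\begin{theorem}[Localization without calibration]
\label{th:general}
Let Assumption~\ref{as:generic} hold, and let $\cG$ be $4(p+q)^2$-connected. If an admissible configuration $\Theta'$ has the same measurements as $\Theta$, then there is a M\"obius transformation $M$ with $x_i'=M(x_i)$ for all $i\in\cV$. In particular, if $x_i'=x_i$ at $p+2$ anchors, then $x_i'=x_i$ at every node.
\end{theorem}

The last claim follows from the first by~\eqref{eq:scalar}. The bound does not involve the degree of $F$, and the calibration parameters need not be identifiable themselves. The network need not contain a triangle, so it may be impossible to grow a solution from a small rigid part.

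The condition $B\not\equiv0$ cannot be dropped. Under $d_{ij}=\ell_{ij}^2+c_i+c_j$, one may apply any invertible matrix $T$ to one side of a bipartite network and $T^{-\top}$ to the other, and absorb the change in the $c_i$.

As an application, place the nodes independently and uniformly in the unit square, and join those at distance at most $R$. For fixed $k$ and $\eta>0$, this graph is $k$-connected with probability tending to one if $n\pi R^2\ge(1+\eta)\log n$. It has isolated nodes with probability tending to one if $n\pi R^2\le(1-\eta)\log n$~\cite{Penrose}. To first order, then, localization without calibration needs the same radio range as mere connectivity.

\subsection{Unknown gains}
\label{sec:gains}

\begin{theorem}[Exact threshold]
\label{th:gain}
For the gain law~\eqref{eq:gain} and generic $\Theta$, the conclusions of Theorem~\ref{th:general} hold whenever $\cG$ is $(p^2+3p+4)$-connected. There is a $(p^2+3p+3)$-connected network whose generic positions are not even locally determined, whichever $p+2$ nodes are anchors.
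\end{theorem}

Once the positions are known, so are the products $g_ig_j$ along edges. Positive gains are then determined if $\cG$ has an odd cycle, and are determined up to one scalar otherwise.

\subsection{Outliers, malicious nodes and noise}
\label{sec:outliers}

Suppose now that at most $f$ nodes and links, in total, are \emph{malicious}. A malicious link, or a link at a malicious node, reports an arbitrary number. Every other link is either \emph{clean}, and obeys~\eqref{eq:law}, or an \emph{outlier}. We assume that the outlier values are algebraically independent over $K_0(\Theta)$. This holds almost surely if they have a joint density given $\Theta$ and their locations, as with additive Laplace or Cauchy noise. There is no bound on their number.

\begin{theorem}[Certificate of correctness]
\label{th:robust}
Let Assumption~\ref{as:generic} hold. Let $\cH$ be a $(5(p+q)^2+1+f)$-connected subgraph of $\cG$, and let $\Theta'$ be an admissible configuration of $\cH$ that reproduces the reported value on every edge of $\cH$. Then there is a M\"obius transformation $M$ with $x_i'=M(x_i)$ for every node $i$ of $\cH$ that is not malicious.
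\end{theorem}

The condition on $\cH$ can be checked from the data and the candidate solution, however the candidate was found. The true configuration meets it whenever the clean links contain a subgraph with that connectivity.

Uniqueness is also stable under small regular noise.

\begin{proposition}
\label{prop:noise}
Take the uniqueness setting of Theorem~\ref{th:general} or~\ref{th:gain}, with $p+2$ anchors. Let $\mathcal C$ be a compact set of admissible configurations with the true anchor positions. There is a constant $C$, depending on $F$, $\cG$, $\Theta$ and $\mathcal C$, such that every $\Theta'\in\mathcal C$, with measurement vector $d'$, satisfies $\|x'-x\|\le C\|d'-d\|$.
\end{proposition}

\begin{proof}
Let $\mu$ list the measurements and the anchor positions. At a generic configuration, uniqueness and Proposition~\ref{prop:fiber} show that the vectors in $\ker\mathrm{d}\mu$ do not move the positions. By continuity this holds at all points of maximal rank, and these include the fiber of $\Theta$. By the constant rank theorem, the positions are a smooth function of $\mu$ near each point of that fiber, which gives the bound locally. Outside these neighborhoods, $\|d'-d\|$ is bounded away from zero on $\mathcal C$.
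\end{proof}

\section{Networks that cannot be localized}
\label{sec:lower}

By Proposition~\ref{prop:fiber}, it is enough to find an infinitesimal motion of a generic configuration that preserves the measurements and the anchor positions, and moves some node. We use rigid blocks joined by few edges, following~\cite{LY}. Our blocks are bipartite, which gives them more freedom.

\subsection{Optimality in Theorem~\ref{th:gain}}
\label{sec:lower-gains}

Let $k=p^2+3p+4$. Replace each vertex of $K_{k-1,k-1}$ by a block $K_{k,k}$, and attach its $k-1$ edges to distinct nodes of the block. Deleting at most $k-2$ nodes leaves every block connected and destroys at most $k-2$ edges between blocks. As $K_{k-1,k-1}$ is $(k-1)$-edge-connected, the network is $(k-1)$-connected.

Within a block, apply $\lambda O$ to the vectors $X_i$ on one side and $\lambda^{-1}O$ to those on the other. This preserves the measurements of the block, and gives $\binom{p+2}{2}+1=k/2$ independent infinitesimal motions. There are $2(k-1)$ blocks and $(k-1)^2$ edges between them. So the motions that preserve all measurements and $p+2$ anchor positions form a space of dimension at least
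\[
 k(k-1)-(k-1)^2-p(p+2)=p+3.
\]
Those that fix all positions satisfy $\dot g_i/g_i=-\dot g_j/g_j$ on edges, and form a space of dimension at most one. Hence some motion moves a node.

\subsection{The quadratic order in Theorem~\ref{th:general}}
\label{sec:lower-general}

Take the ranging law $d_{ij}=\ell_{ij}+c_i^\top c_j$, and let
\[
 k=q^2+\tfrac12p(p+1)-1\ \ge\ \tfrac13(p+q)^2 .
\]
Join two copies of $K_{k+p,k+p}$ by a matching of $k$ edges that all start on one side of the first copy. This network is $k$-connected. Put the anchors in the second copy, and keep that copy fixed. In the first copy, move the positions rigidly, and apply $T$ to the $c_i$ on one side and $T^{-\top}$ on the other. These $k+1$ parameters face $k$ constraints, so a nonzero infinitesimal motion exists. If it fixed the positions, we would have $c_j^\top\dot Tc_i=0$ on at least $q^2$ disjoint generic pairs, and so $\dot T=0$. Hence it moves a node.

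\section{Discussion and conclusions}
\label{sec:conclusions}

A generic network can be localized with no calibrated node, under any ranging law, once its connectivity is quadratic in the number of unknowns per node. Connectivity reduces all ambiguity to the symmetries of the law, and the branch locus of the distance forces these symmetries to act on positions as M\"obius transformations. For unknown gains, the threshold is exactly twice the number of degrees of freedom of a bipartite block.

Several questions remain. We have no efficient method that finds the solution on every network covered by the theorems. The constant in Proposition~\ref{prop:noise} is not explicit, and its growth with the size of the network will matter in practice. Laws that are not rational, such as those with an unknown real path-loss exponent, lie outside our proofs.

\appendix

\section{Proofs of Theorems~\ref{th:general}, \ref{th:gain} and~\ref{th:robust}}
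\label{sec:proofs}

\subsection{Definitions}
\label{sec:definitions}

From here on, fields of definition and their extensions are countable subfields of $\CC$ containing $K_0$. A bar denotes algebraic closure, and independence means algebraic independence. We use three standard facts. A tuple fixed by all automorphisms of $\CC$ over $K$ lies in $K$. A tuple has a conjugate over $K$ that is independent over $K$ from any given countable field. A variety has a smallest field of definition.

Let $\cS$ be an irreducible affine variety over $K_0$, of dimension $r\ge1$. A point $a\in\cS$ is \emph{generic over $K$} if $\td(a/K)=r$, and \emph{generic} if this holds for $K_0$. A family of $j$ points is generic if its transcendence degree is $jr$.

\begin{definition}
A \emph{kernel} on $\cS$ is a monic polynomial $P(t;a,b)$ in $t$ whose coefficient vector $h(a,b)$ is a symmetric rational map on $\cS\times\cS$, defined over $K_0$, with two properties.
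\begin{enumerate}
\item[(K1)] If $a$ and $\tilde a$ are generic and $h(a,\cdot)=h(\tilde a,\cdot)$, then $a=\tilde a$.
\item[(K2)] Let $K\subset L_1,L_2$ be algebraically closed, with $L_1$ and $L_2$ independent over $K$. If $a\in\cS(L_1)$ and $b\in\cS(L_2)$ are generic over $K$, then $P(t;a,b)$ is irreducible over $L_1L_2$.
\end{enumerate}
\end{definition}

The measurement between $a$ and $b$ is a root of $P(t;a,b)$. In the setting of (K2), suppose that $P(t;a',b')$ has its coefficients in $L_1L_2$ and shares a root with $P(t;a,b)$. Then $h(a',b')=h(a,b)$.

A \emph{symmetry} is a birational map $\phi$ of $\cS$, over $\CC$, for which there is a birational map $\phi^*$ with
\[
 h(\phi a,\phi^*b)=h(a,b).
\]
By (K1), $\phi^*$ is unique, and $\phi^{**}=\phi$. The symmetries form a group that is invariant under automorphisms of $\CC$ over $K_0$. Let $K_\phi$ be the algebraic closure of the field of definition of $\phi$. By uniqueness, $K_{\phi^*}=K_\phi$.

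Fix a \emph{matching pair}: two families $(a_v)_{v\in\cV}$ and $(a_v')_{v\in\cV}$, each generic, such that $P(t;a_v,a_w)$ and $P(t;a_v',a_w')$ share a root on every edge. Put $z_v=(a_v,a_v')$. A symmetry $\phi$ \emph{governs} $v$ if
\[
 h(\phi(\cdot),a_v')=h(\cdot,a_v)
\]
as rational maps. This stands for $a_v'=\phi^*a_v$, and makes sense even if $\phi^*$ is undefined at $a_v$. Let $\cB(\phi)$ be the set of nodes governed by $\phi$ or by $\phi^*$.

Given an ordered set $\cU$ of nodes, let $K_v$ be the algebraic closure of the field generated by the $z_w$ with $w$ earlier than $v$. The \emph{excess} of $v$ is $\tau_v=\td(z_v/K_v)-r$. It is at most $r$. For every order,
\begin{equation}
 \label{eq:total}
 \sum_{v\in\cU}\tau_v=\td\big((a_v')_{v\in\cU}\,/\,K_0((a_v)_{v\in\cU})\big)\ \ge\ 0 .
\end{equation}
If no set $\cB(\phi)$ is the whole network, we will contradict~\eqref{eq:total} with a random order.

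\subsection{Auxiliary lemmas}
\label{sec:lemmas}

\begin{lemma}[Lateration]
\label{lem:lateration}
Let $(a,b_1,\dots,b_j)$ be generic, with $j\le r$, and let $y_i$ be a root of $P(t;a,b_i)$. Then $a$ has transcendence degree $r-j$ over $K_0(b_1,\dots,b_j,y_1,\dots,y_j)$.
\end{lemma}

\begin{proof}
Extend the family by further generic points $b_i$, with roots $y_i$. Let $m\le r$ be the largest index such that $y_1,\dots,y_m$ are independent over $K_0(b_1,\dots,b_m)$. It suffices to show that $m=r$. Put $b=b_{m+1}$ and
\[
 L_0=\overline{K_0(b_1,\dots,b_m,y_1,\dots,y_m)}\ \subset\ L_1=\overline{K_0(a,b_1,\dots,b_m)} .
\]
The root $y_{m+1}$ is algebraic over $L_0(b)$, and by (K2) its minimal polynomial over $L_1(b)$ is $P(t;a,b)$. So $h(a,b)$ is algebraic over $L_0(b)$. Since $b$ is generic over $L_1$, the field $L_0(b)$ is algebraically closed in $L_1(b)$. Hence $h(a,\cdot)$ is defined over $L_0$. By (K1), every automorphism over $L_0$ fixes $a$. So $a\in\cS(L_0)$ and $m\ge r$.
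\end{proof}

If $v$ has $j$ earlier neighbors, the shared roots are algebraic over $K_v(a_v)$. Lemma~\ref{lem:lateration}, applied to the primed family, gives
\begin{equation}
 \label{eq:deficit}
 \tau_v\ \le\ \td(a_v'/K_v(a_v))\ \le\ (r-j)_+ .
\end{equation}
Whenever $a_v'$ is algebraic over $K_v(a_v)$, either $\tau_v\le-1$ or $a_v$ is generic over $K_v$.

\begin{lemma}[Basic properties of symmetries]
\label{lem:basic}
Let $\phi$ and $\psi$ be symmetries.
\begin{enumerate}
\item If $\phi$ governs $r$ nodes whose $z_w$ lie in an algebraically closed field $K$, then $K_\phi\subset K$. Moreover, $\td(K_\phi)\le r^2$ always.
\item If $\phi$ governs $v$, then $a_v'$ lies in $K_\phi(a_v)$. If also $a_v$ is generic over $K_\phi$, then $a_v'=\phi^*a_v$.
\item If $\phi\ne\psi$ both govern $v$, then $a_v$ is not generic over $K_\phi K_\psi$. There are at most $r^2$ such nodes.
\end{enumerate}
\end{lemma}

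\begin{proof}
1. Let $a$ be generic over $KK_\phi$; then so is $\phi a$. For each of the $r$ nodes, $P(t;\phi a,a_w')=P(t;a,a_w)$. By Lemma~\ref{lem:lateration}, $\phi a$ is algebraic over $K(a)$. So the locus of $(a,\phi a)$ over $K$ is irreducible of dimension $r$. It contains the graph of $\phi$, and hence equals it.

For the bound, take $b=(b_1,\dots,b_r)$ generic over $K_\phi$. The same argument, with the pairs $(b_i,\phi^*b_i)$, shows that $K_\phi$ is algebraic over $K_0(b,\phi^*b)$. So $\td(K_\phi)=\td(K_\phi/K_0(b))\le r^2$.

2. By (K1), $a_v'$ is the only generic point that satisfies the identity defining ``governs''. Both claims follow.

3. The symmetry $\omega=\psi^{-1}\phi$ satisfies $h(\omega(\cdot),a_v)=h(\cdot,a_v)$. If $a_v$ were generic over $K_\omega$, then (K1) would give $\omega^*a_v=a_v$, so $\omega^*$ and $\omega$ would be the identity. Hence $\td(a_v/K_\omega)\le r-1$. For $m$ such nodes we get $mr\le\td(K_\omega)+m(r-1)$, and so $m\le r^2$.
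\end{proof}

\begin{lemma}[A free node produces a symmetry]
\label{lem:extract}
Let $K$ be algebraically closed, let $a_v$ be generic over $K$, and let $W$ be a set of neighbors of $v$ whose $z_w$ lie in $K$.
\begin{enumerate}
\item If $a_v'=\phi a_v$ for a symmetry $\phi$ defined over $K$, then $\phi$ governs every node of $W$, and $\phi^*$ governs $v$.
\item If $|W|\ge r^2+r+1$, such a symmetry exists.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $w\in W$, apply (K2) to the fields $\overline{K_0(a_v)}$ and $K$ over $K_0$. It gives $h(\phi a_v,a_w')=h(a_v,a_w)$. As $a_v$ is generic over $K$, this is an identity in $a_v$, so $\phi$ governs $w$. The claim on $v$ follows from the definition of $\phi^*$.

2. Write $(a,a')=z_v$. Let $K_1\subset K$ be the algebraic closure of the field generated by the $z_w$ of $r$ nodes of $W$, so that $\td(K_1)\le2r^2$. Lemma~\ref{lem:lateration}, applied to each family, shows that $a$ and $a'$ are algebraic over each other over $K_1$. So their locus $\Phi$ over $K_1$ has dimension $r$ and dominates both factors.

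Take $r^2+1$ further nodes of $W$. If none of their $a_w$ were generic over $K_1$, then
\[
 r(r^2+r+1)\le 2r^2+(r-1)(r^2+1)=r(r^2+r+1)-1 .
\]
So one of them has $z_w=(b,b')$ with $b$ generic over $K_1$. Apply (K2) to $\overline{K_1(a)}$ and $K$ over $K_1$. We get $h(a',b')=h(a,b)$. The two pairs are independent over $K_1$, so this identity holds at all generic points of $\Phi\times\Psi$, where $\Psi$ is the locus of $(b,b')$ over $K_1$.

Let $\tilde b$ be a conjugate of $b'$ over $K_1(b)$. Testing the identity at a point of $\Phi$ generic over $K_1(b,b',\tilde b)$ gives $h(\cdot,b')=h(\cdot,\tilde b)$. Both points are generic over $K_0$, so $\tilde b=b'$ by (K1). Thus $b'$ lies in $K_1(b)$, and in the same way $b$ lies in $K_1(b')$. So $\Psi$ is the graph of a birational map, and dominates both factors. With the roles of $\Phi$ and $\Psi$ exchanged, the same argument shows that $\Phi$ is the graph of a birational map. This map is the required symmetry.
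\end{proof}

The next lemma is a form of a counting lemma in~\cite{Villanyi}.

\begin{lemma}
\label{lem:subsets}
Consider a family of proper subsets of a $\delta$-element set, any two of which share at most $j-2$ elements. At most $\binom{\delta-1}{j}$ subsets of size $j$ are contained in a member of the family.
\end{lemma}

\begin{proof}
Call these subsets covered. Fix an element $u$, and for each member $C$ an element $w_C\notin C$. Map a covered set $W\subset C$ to itself if $u\notin W$, and to $(W\setminus\{u\})\cup\{w_C\}$ otherwise. An image of the second kind is not covered, because it shares $j-1$ elements with $C$ and is not inside $C$. If two such images coincide, the corresponding members share $u$ and at least $j-2$ other elements. So the members are equal, and so are the two covered sets. We have an injection into the $j$-subsets that avoid $u$.
\end{proof}

Let $\Gamma$ be a family of symmetries closed under $\phi\mapsto\phi^*$. A \emph{body} is a set $\cB(\phi)$, $\phi\in\Gamma$, that contains some node together with all its neighbors. A node is \emph{inner} if it lies in exactly one body and all its neighbors lie in that body. From now on, $\cU$ is the set of nodes that are not inner. A node of $\cU$ has \emph{type} 0, 1 or 2 when it lies in no body, in one body, or in several.

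\begin{lemma}[Bodies]
\label{lem:bodies}
Suppose that $\cG$ is $k$-connected and that no body equals $\cV$. Then $\cU\ne\varnothing$, and:
\begin{enumerate}
\item every body has at least $k$ nodes in $\cU$;
\item all neighbors of a type 0 node are in $\cU$;
\item a type 1 node has a neighbor in $\cU$ outside its body.
\end{enumerate}
\end{lemma}

\begin{proof}
A body $\cB$ has more than $k$ nodes. If it contains inner nodes, then $\cB\cap\cU$ separates them from $\cV\setminus\cB$. This gives the first claim, and $\cU\ne\varnothing$ whether or not there are bodies. A neighbor of an inner node lies in the body of that node, which gives the second claim. A type 1 node $v$ has a neighbor outside its body, because it is not inner. If that neighbor were inner, $v$ would lie in a second body.
\end{proof}

\begin{proposition}[One symmetry explains a matching pair]
\label{prop:core}
If $\cG$ is $4r^2$-connected, then $\cB(\phi)=\cV$ for some symmetry $\phi$.
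\end{proposition}

\begin{proof}
Suppose not. Let $k=4r^2$, let $\Gamma$ contain all symmetries, and order $\cU$ uniformly at random. We show that $\expect\tau_v<0$ for all $v\in\cU$, which contradicts~\eqref{eq:total}.

\emph{Type 0.} Let $v$ have degree $\delta\ge k$. Call a set of neighbors \emph{coherent} if it is governed by some $\phi\in\Gamma$ such that $\phi^*$ governs $v$. The full neighborhood is not coherent, since $v$ lies in no body. Let $W$ be the set of earlier neighbors, $j=|W|$, and $\nu=r^2+r+1$. By~\eqref{eq:deficit} and Lemma~\ref{lem:extract},
\begin{equation}
 \label{eq:type0}
 \tau_v\le(r-j)_+-\one\{j\ge\nu\text{ and }W\text{ is not coherent}\}.
\end{equation}
Here $j$ is uniform on $\{0,\dots,\delta\}$, and $W$ is uniform given $j$. Distinct maximal coherent sets share at most $r^2\le\nu-2$ nodes, by Lemma~\ref{lem:basic}. So for $j\ge\nu$, Lemma~\ref{lem:subsets} shows that $W$ fails to be coherent with probability at least $j/\delta$. Summing over $j$,
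\begin{equation}
 \label{eq:mean0}
 \expect\tau_v\le\frac{r(r+1)}{2(\delta+1)}+\frac{\nu(\nu-1)}{2\delta(\delta+1)}-\frac12 .
\end{equation}
Since $r(r+1)=\nu-1\le\delta/2$, each of the first two terms is below $1/4$.

\emph{Type 1.} Let $v$ lie in the body $\cB=\cB(\phi)$, and fix $k-1$ other nodes of $\cB\cap\cU$. Say that $\cB$ is \emph{known} if at least $2r-1$ of them are earlier than $v$. This fails with probability $(2r-1)/k$. If $\cB$ is known, then $\phi$ or $\phi^*$ governs $r$ earlier nodes. By Lemma~\ref{lem:basic}, $K_\phi\subset K_v$ and $a_v'$ lies in $K_v(a_v)$, so $\tau_v\le0$.

Let $w\in\cU\setminus\cB$ be a neighbor of $v$. Suppose that $\cB$ is known, $w$ is earlier, and $\tau_v=0$. Then $a_v$ is generic over $K_v$, so $a_v'$ equals $\phi a_v$ or $\phi^*a_v$. Lemma~\ref{lem:extract} puts $w$ in $\cB$, which is false. With~\eqref{eq:deficit} for the case where $\cB$ is not known, we obtain
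\[
 \tau_v\le r\,\one\{\cB\text{ is not known}\}-\one\{w\text{ is earlier}\}.
\]
The expectation is $r(2r-1)/k-1/2<0$.

\emph{Type 2.} Let $v$ lie in distinct bodies $\cB$ and $\cB'$. They supply two distinct symmetries that govern $v$. If $\cB$ is known, then $\tau_v\le0$. If both are known, then $\tau_v\le-1$ by the last part of Lemma~\ref{lem:basic}. Hence
\[
 \tau_v\le-1+(r+1)\one\{\cB\text{ is not known}\}+\one\{\cB'\text{ is not known}\},
\]
with expectation $-1+(r+2)(2r-1)/(4r^2)<0$.
\end{proof}

It remains to turn a ranging law into a kernel. By~\eqref{eq:law}, a measurement is a root of $P=(t-A)^2-B^2s$. Write the coefficients of $P$ as rational functions of the second state, in lowest terms and with monic denominators. Their coefficients form a tuple $\sigma(\theta)$ of rational functions of the first state, which we call the \emph{reduced state}. Let $\cS$ be the closure of the image of $\sigma$, and $r=\dim\cS\le p+q$.

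\begin{lemma}[Ranging kernels]
\label{lem:ranging}
The polynomial $P$ depends only on the two reduced states, and is a kernel on $\cS$. For each symmetry $\phi$ there is a similarity $L_\phi$ with the following property. If $a_v=\sigma(\theta_v)$ and $a_v'=\sigma(\theta_v')$ for generic states $\theta_v,\theta_v'$, and $v\in\cB(\phi)$, then $\hat x_v'\propto L_\phi\hat x_v$.
\end{lemma}

\begin{proof}
For a generic pair $(\theta,\eta)$, the coefficients of $P$ lie in $K_0(\sigma(\theta),\eta)$, and by symmetry in $K_0(\theta,\sigma(\eta))$. These two fields are linearly disjoint over $K_0(\sigma(\theta),\sigma(\eta))$, which is therefore their intersection. Property (K1) holds by the construction of $\sigma$. For (K2), enlarge $L_1$ and $L_2$, keeping them independent, so that $a$ and $b$ come from states that are generic over $K$. A square root of $B^2s$ in $L_1L_2$ would lie in the compositum of two finitely generated subfields. This is excluded by the first part of Proposition~\ref{prop:branch}.

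Let $\theta,\theta'$ be generic states with $\sigma(\theta)=\sigma(\theta')$. Let $\Phi$ be the locus of $(\theta,\theta')$, and let $\Psi$ be the diagonal. On $\Phi\times\Psi$ the primed and unprimed values of $B^2s$ agree, so the second part of Proposition~\ref{prop:branch} applies. Its similarity is a scalar because $y'=y$, so $\theta$ and $\theta'$ have the same position. Thus the position is a rational function $\xi$ of the reduced state. In particular, $r\ge p$.

Now let $\phi$ be a symmetry. Choose states $\theta,\theta'$, each generic over $K_\phi$, with $\sigma(\theta')=\phi(\sigma(\theta))$, and let $\Phi$ be their locus over $K_\phi$. Define $\Psi$ from $\phi^*$ in the same way. Proposition~\ref{prop:branch} gives a similarity $L_\phi$ with
\begin{equation}
 \label{eq:equivariant}
 \hat\xi\circ\phi\ \propto\ L_\phi\hat\xi\ \propto\ \hat\xi\circ\phi^*
\end{equation}
as rational maps. It follows that $L_{\phi^*}\propto L_\phi$ and $L_{\psi\phi}\propto L_\psi L_\phi$.

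We may thus assume that $\phi$ governs $v$. The point $a_v$ need not be generic over $K_\phi$, so we use Weil's device of a generic translate~\cite{Weil}. Take a symmetry $\psi$ with $D=\td(K_\psi)$ as large as possible, and conjugate it so that $K_\psi$ is independent of $K=K_\phi(z_v)$. Over $K$, the maps $\psi$ and $\psi\phi$ determine each other. So $K_{\psi\phi}$ has transcendence degree $D$ over $K$ and at most $D$ over $K_0$, and is also independent of $K$. Hence $a_v'$ is generic over $K_\psi$, and $a_v$ is generic over $K_{\psi\phi}$. Both $b=\psi^*a_v'$ and $b=(\psi\phi)^*a_v$ are generic points that satisfy $h(\psi\phi(\cdot),b)=h(\cdot,a_v)$, so they are equal by (K1). Now~\eqref{eq:equivariant} gives $L_\psi\hat x_v'\propto L_\psi L_\phi\hat x_v$.
\end{proof}

\subsection{Theorems}
\label{sec:theorems}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Proposition~\ref{prop:real}, we may take $\Theta'$ generic. The reduced states of $\Theta$ and $\Theta'$ form a matching pair. As $r\le p+q$, Proposition~\ref{prop:core} gives a symmetry with $\cB(\phi)=\cV$. By Lemma~\ref{lem:ranging}, $\hat x_v'\propto L_\phi\hat x_v$ for all $v$.
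\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
Optimality was shown in Section~\ref{sec:lower-gains}. For uniqueness we may again take $\Theta'$ generic. Let $\cS$ be the light cone, of dimension $r=p+1\ge3$, with the kernel $t-\ip XY$. The network is $k$-connected, with $k=r(r+1)+2$. The vectors $X_v=g_v^2\hat x_v$ and $X_v'=(g_v')^2\hat x_v'$ form a matching pair.

Apply to all $X_v'$ one complex map that preserves the form and is generic, in the identity component of the orthogonal group, over both families. This does not affect what we must prove, and makes the sum~\eqref{eq:total} strictly positive for every nonempty $\cU$.

Let $\Gamma$ be the family of similarities, with $(\lambda O)^*=\lambda^{-1}O$. For each body $\cB$, fix $\lambda$, $O$ and signs $e_v=\pm1$ such that
\[
 X_v'=\lambda^{e_v}OX_v\qquad(v\in\cB).
\]
If some body is $\cV$, we are done. Otherwise we construct a random order of $\cU$ with $\expect\sum_v\tau_v\le0$.

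\emph{Step 1: a sharper form of Lemma~\ref{lem:extract}.} Call an earlier node $w$ \emph{usable} for $v$ if
\[
 \kappa_w=\ip{X_v'}{X_w'}/\ip{X_v}{X_w}
\]
lies in $K_v$. Earlier neighbors are usable, with $\kappa_w=1$. If $W$ is a set of usable nodes, then~\eqref{eq:deficit} holds with $j=|W|$, by the same proof. We claim that if $|W|\ge r+1$ and $\tau_v=0$, there is a similarity $\phi$ with
\begin{equation}
 \label{eq:sharp}
 X_v'=\phi X_v,\qquad X_w'=\kappa_w\phi^*X_w\quad(w\in W).
\end{equation}
Any $r+1$ nodes of $W$ give a basis of $\CC^{r+1}$ in each family. So the equations $\ip{\phi X}{X_w'}=\kappa_w\ip X{X_w}$, for these nodes and all $X$, define an invertible linear map $\phi$ over $K_v$, and $X_v'=\phi X_v$. As $X_v$ is generic over $K_v$, the map $\phi$ preserves the cone and is a similarity. For any other $w\in W$, the same equation holds at $X=X_v$, and hence for all $X$. This proves~\eqref{eq:sharp}.

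\emph{Step 2: the random order.} Order $\cU$ uniformly at random. Then move each type 2 node to the front, independently with probability $\epsilon$, where
\[
 \frac{\epsilon}{1-\epsilon}=\frac5{16r}.
\]
The moved nodes keep their relative order. All bounds on $\tau_v$ below are nonincreasing in the set of earlier nodes. So, for a node that is not moved, we may ignore any of the moves of other nodes.

\emph{Step 3: type 0.} By Step 1, inequality~\eqref{eq:type0} holds with $\nu=r+1$. Two similarities that take $X_v$ to $X_v'$ and govern $r$ common neighbors of $v$ are proportional by~\eqref{eq:scalar}, and hence equal. So distinct maximal coherent sets share at most $r-1=\nu-2$ nodes. Thus~\eqref{eq:mean0} applies, and gives $\expect\tau_v\le r(r+1)/(2\delta)-1/2<0$.

\emph{Step 4: the excess of a node in a body.} Let $v\in\cB\cap\cU$, and let $E$ be a set of earlier nodes of $\cB$. For $w\in E$ we have $\kappa_w=\lambda^{e_v+e_w}$. Also, $\lambda^2\in K_v$ as soon as two nodes of $E$ have the same sign. So all nodes of $E$ are usable, except for at most one node in two cases: $E$ is a single node with the sign of $v$, or $E$ consists of two nodes of opposite signs. Let $\chi(E)$ be the indicator of these two cases, and put
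\[
 \beta(E)=(r-|E|)_++\chi(E).
\]
As $r\ge3$, the function $\beta$ is nonincreasing in $E$. By Step 1, $\tau_v\le\beta(E)$.

If $v$ has type 1, fix a neighbor $w\in\cU\setminus\cB$, and let $I_v$ be the indicator that $w$ is earlier than $v$.

If $v$ has type 2, take a second body $\cB'$ through $v$, with data $\lambda',O'$. If $O'$ were proportional to $O$, evaluation at $X_v$ would show that the two bodies come from the same pair $\{\phi,\phi^*\}$, and coincide. So by~\eqref{eq:scalar}, at most $r$ nodes $u$ satisfy $O'X_u\propto OX_u$. We can therefore fix $k-r$ nodes $w\in\cB'\cap\cU$ for which $X_w'$ is not proportional to $OX_w$. Let $I_v$ be the indicator that at least two of them are earlier than $v$. In that case one of them, $w$, is usable, by the previous remarks applied to $\cB'$.

For both types we claim that
\begin{equation}
 \label{eq:body}
 \tau_v\le\beta(E)-I_v .
\end{equation}
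Let $I_v=1$. If $|E|<r$, the claim follows from Step 1, since $w$ is one more usable node. If $|E|\ge r$ and $\tau_v=0$, apply~\eqref{eq:sharp} to $E\cup\{w\}$. By~\eqref{eq:scalar}, used on $E\cup\{v\}$, the map $\phi$ is proportional to $O$, and so $\phi=\lambda^{e_v}O$. Then $X_w'=\kappa_w\lambda^{-e_v}OX_w$, which contradicts the choice of $w$ for either type. This proves~\eqref{eq:body}.

\emph{Step 5: bodies with no type 2 node.} For each $v\in\cB\cap\cU$, let $E$ contain all earlier nodes of $\cB$. Then $\chi=1$ only for the first node that repeats a sign. So the values of $\beta$ add up to $r(r+1)/2+1=k/2$. There are at least $k$ nodes, each with $\expect I_v\ge1/2$. Their expected total excess is at most zero.

\emph{Step 6: the remaining nodes.} Fix a set $S$ of $k-1$ nodes of $\cB\cap\cU$ other than $v$, and let $E$ be its earlier part. Let $\gamma$ be the fraction of $S$ that has the sign of $v$. In the uniform order, $|E|$ is uniform on $\{0,\dots,k-1\}$. Since $k\ge14$,
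\[
 k\,\expect\chi=\gamma+2\gamma(1-\gamma)\frac{k-1}{k-2}\le\gamma+\frac{13}{6}\gamma(1-\gamma)\le\frac76 .
\]
Hence, in the uniform order,
\begin{equation}
 \label{eq:beta}
 \expect\beta\le\frac12+\frac1{6k}.
\end{equation}

Let $v$ have type 1, in a body that contains a type 2 node $u$, and choose $S$ with $u\in S$. When $u$ is moved, $E$ contains $u$ and a number of other nodes that is uniform on $\{0,\dots,k-2\}$. The conditional mean of $\beta$ is then at most
\[
 \frac{r(r-1)/2+2}{k-1}=\frac12-\frac{2r-3}{2(k-1)} .
\]
When $u$ is not moved, we use~\eqref{eq:beta}. As $\expect I_v\ge1/2$,
\[
 \expect\tau_v\le(1-\epsilon)\left[\frac1{6k}-\frac5{16r}\cdot\frac{2r-3}{2(k-1)}\right]<0 .
\]
Indeed, for $r=3$ the bracket is $1/84-5/416$, and for $r\ge4$ we have $5(2r-3)/(32r)\ge25/128>1/6$.

Finally, let $v$ have type 2. If it is moved, we use $\tau_v\le r$. If not, then~\eqref{eq:beta} applies, and $I_v=1$ with probability at least $1-2/(k-r+1)$. Since $k-r+1=r^2+3$,
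\[
 \expect\tau_v\le(1-\epsilon)\left[\frac5{16}-\frac12+\frac1{6k}+\frac2{r^2+3}\right]
 \le(1-\epsilon)\left[-\frac3{16}+\frac1{84}+\frac16\right]<0 .
\]

Steps 3, 5 and 6 cover each node of $\cU$ once, and give $\expect\sum_v\tau_v\le0$. This contradicts the strict positivity of~\eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
Delete the malicious nodes and links from $\cH$. Each deletion lowers the connectivity by at most one, so the remaining graph $\cH_0$ is $(5(p+q)^2+1)$-connected. Let it have $n_0$ nodes, clean edges $\cE_1$ and outlier edges $\cE_2$. For an edge set $\cE'$ on these nodes, let $\rho(\cE')$ be the transcendence degree of its exact measurements at a generic configuration. One more edge raises $\rho$ by at most one. With $r$ as in Lemma~\ref{lem:ranging}, measurements are algebraic over the reduced states, so $\rho\le rn_0$. The reported values on $\cH_0$ are the measurements of $\Theta'$, so Proposition~\ref{prop:fiber} and the independence of the outliers give
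\begin{equation}
 \label{eq:upper}
 \rho(\cE_1)+|\cE_2|\le\rho(\cE_1\cup\cE_2)\le rn_0 .
\end{equation}

We claim that a $4r^2$-connected spanning edge set $\cE'$ has $\rho(\cE')\ge rn_0-r^2$. Let $a=(a_v)$ be generic reduced states, with measurements $y$ on $\cE'$. Let $a'$ be a conjugate of $a$ over $\overline{K_0(y)}$ that is independent of $a$ over this field. Then $(a,a')$ is a matching pair, and $\td(a'/K_0(a))=rn_0-\rho(\cE')$. By Proposition~\ref{prop:core} and Lemma~\ref{lem:basic}, $a'$ lies in $K_\phi(a)$ for some $\phi$ with $\td(K_\phi)\le r^2$. The claim follows.

If $|\cE_2|>r^2$, delete $r^2+1$ outlier edges from $\cH_0$. The claim applies to the remaining edges, and gives
\[
 rn_0-r^2\le\rho(\cE_1)+|\cE_2|-r^2-1,
\]
which contradicts~\eqref{eq:upper}. So $|\cE_2|\le r^2\le(p+q)^2$. The clean edges alone then form a $4(p+q)^2$-connected graph on the nodes of $\cH_0$, and Theorem~\ref{th:general} applies to it.
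\end{proof}

\end{document}
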